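# Non-Convex Feedback Optimization of Stable Dynamic Plants with Degenerate Output Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a feedback optimization controller based on linearized output constraints in closed loop with a dynamic plant. We assume a compact polyhedral input set, data with locally Lipschitz derivatives, and an exponentially stable plant. The controller's step is multiplied by a small scalar gain computed from the current measurement. With exact steady-state sensitivities, every trajectory then converges to the stationary set of an $\ell_1$-penalty function, without convexity or any constraint qualification. If the linearized constraints are strictly feasible at every input, the penalty can be dropped and trajectories converge to the KKT set. We also characterize the asymptotically stable equilibria, prove convergence to a single point for analytic data, and give rates that allow for sensitivity errors. Two examples explain the gain. Without it, the controller can cycle for all small step-sizes under the assumptions of its original convergence theorem. With degenerate constraints, every small constant gain can produce a stable oscillation.

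## I. Introduction

Feedback optimization drives a plant to an optimal steady state by running an optimization algorithm on measurements [2]. It needs little model information, typically only the Jacobian of the steady-state map $y=h(u)$. For gradient controllers without output constraints, timescale separation accounts for the plant dynamics even if the cost is non-convex [3].

Output constraints are harder. Häberle, Hauswirth, Ortmann, Bolognani and Dörfler [1] proposed to project each gradient step onto the constraints linearized at the current measurement. Their main theorem asserts global convergence to KKT points for small step-sizes. It assumes a static plant, exact sensitivities, and the linear independence constraint qualification (LICQ) at every point of every linearized feasible set. They leave open weaker assumptions, more general constraints, rates, and robustness.

For static problems, later work gives global convergence and rates for related flows [5], [8], and [9] treats sensitivity errors under the LICQ assumption of [1]. For dynamic plants, the closest result is due to Chen, Cothren, Cortés and Dall'Anese [4]. They prove *local* exponential stability of a continuous-time counterpart under LICQ, strict complementarity and second-order conditions. The sampled-data analysis in [7] concerns tracking of a given solution trajectory. The controller in [6] enforces state constraints at all times, which we do not attempt. It uses a full plant model, and its global guarantee requires convexity.

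In this paper, we prove *global* convergence for non-convex problems with output constraints and exponentially stable dynamic plants. We multiply the step of [1] by a scalar gain that vanishes only at degenerate stationary points. The controller remains a time-invariant integral feedback and uses no model of the dynamics. With softened output constraints and exact sensitivities, it converges to stationary points of a penalty function without any constraint qualification. With hard constraints, strict feasibility of the linearizations suffices for convergence to KKT points. We also show that the global claim of [1] is false as stated, so some modification is necessary.

Several ingredients are known. The softened step is the S$\ell_1$QP, or prox-linear, step [11], whose rates and single-limit convergence on static problems are established in [12], [13]. The use of a Moreau envelope as a Lyapunov function follows Davis and Drusvyatskiy [14]. The matrix in our gain goes back to Glad and Polak [15]. Our contributions are the gain itself, a matching storage function for the plant, and the resulting closed-loop theorems.

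Section II collects preliminaries. Section III states the main result, and Section IV proves it. Section V gives two counterexamples, and Section VI lists open questions. The appendix treats variants of the controller.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_G^2:=v^TGv$, and $\circ$ for the entrywise product. Jacobians are denoted by $\nabla$, so gradients are row vectors. A *metric* assigns a symmetric positive definite matrix to each point.

### A. Penalty Functions & Moreau Envelopes

Let $\mathcal U=\{u\in\mathbb R^p\mid Au\le b\}$ be non-empty and compact. Let $\tilde\Phi:\mathbb R^p\to\mathbb R$ and $\tilde g:\mathbb R^p\to\mathbb R^l$ have locally Lipschitz derivatives. For $\xi>0$, put $\psi(v):=\xi\max\{0,v\}$ and
$$P(u):=\tilde\Phi(u)+\sum_{i=1}^l\psi(\tilde g_i(u)),\qquad u\in\mathcal U,\tag{1}$$
with $P=+\infty$ outside $\mathcal U$. By the chain rule [17, Ch. 10], the limiting subdifferential $\partial P(u)$ consists of the vectors
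$$\nabla\tilde\Phi(u)^T+\nabla\tilde g(u)^T\mu+A^T\nu,\qquad \mu_i\in\partial\psi(\tilde g_i(u)),\quad \nu\ge0,\quad \nu^T(Au-b)=0.\tag{2}$$

The *stationary set* is $\mathcal S:=\{u\mid 0\in\partial P(u)\}$. It contains all local minimizers of $P$. Its feasible points are KKT points for minimizing $\tilde\Phi$ over $\mathcal U$ subject to $\tilde g\le0$. We say that *LICQ holds at* $u\in\mathcal U$ if the constraints that hold with equality at $u$ have linearly independent gradients.

On $\mathcal U$, the function $P$ is the maximum of $\tilde\Phi+\mu^T\tilde g$ over $\mu\in[0,\xi]^l$. Hence $P+\frac L2\|\cdot\|^2$ is convex for some $L>0$. For $0<\lambda<1/L$, the *Moreau envelope* is
$$V(u):=\min_{v}\Big\{P(v)+\tfrac1{2\lambda}\|v-u\|^2\Big\}.\tag{3}$$
We denote the unique minimizer by $\hat u$ and put $z:=\hat u-u$.

**Lemma 1.** *The maps $V$ and $u\mapsto\hat u$ are continuous. For $u\in\mathcal U$, we have $-z/\lambda\in\partial P(\hat u)$ and $V(u)\le P(u)$. Moreover, $z=0$ if and only if $u\in\mathcal S$, and for all $v$,*
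$$V(u+v)\le V(u)-\tfrac1\lambda z^Tv+\tfrac1{2\lambda}\|v\|^2.$$

*Proof.* The objective in (3) is jointly continuous and strongly convex on the compact set $\mathcal U$. This gives continuity and shows that $-z/\lambda\in\partial P(\hat u)$ characterizes $\hat u$. The two inequalities follow by using $u$ and $\hat u$, respectively, as trial points. ∎

We also need the nonsmooth Łojasiewicz inequality.

**Lemma 2** ([18, Thm. 3.1]). *Let $P$ be subanalytic and continuous on its closed domain, and let $0\in\partial P(u^\star)$. There are $\theta\in[\frac12,1)$ and $C>0$ such that, for all $v$ near $u^\star$ and all $\zeta\in\partial P(v)$,*
$$|P(v)-P(u^\star)|^\theta\le C\|\zeta\|.\tag{4}$$

The cited result gives an exponent in $[0,1)$, which can always be increased.

## III. Problem Formulation & Main Result

We consider a plant
$$x_{k+1}=F(x_k,u_k),\qquad y_k=O(x_k,u_k),\qquad x_k\in\mathcal X,\tag{5}$$
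with steady-state map $h:\mathbb R^p\to\mathbb R^n$, and the problem
$$\underset{u,y}{\text{minimize}}\ \ \Phi(u,y)\quad\text{subject to}\quad y=h(u),\quad u\in\mathcal U,\quad g(u,y)\le0.\tag{6}$$
The constraints $g$ may be nonlinear and may couple inputs and outputs, whereas [1] has $g=Cy-d$. We apply Section II with $\tilde\Phi(u):=\Phi(u,h(u))$ and $\tilde g(u):=g(u,h(u))$. The controller knows a model $J$ of $\nabla h$, but not $h$, $F$ or $O$.

**Assumption 1.** The polyhedron $\mathcal U$ is non-empty and compact. The maps $\Phi,g,h$ have locally Lipschitz derivatives, and $G$ is a continuous metric on $\mathcal U$. The map $J$ is Lipschitz, and $\|J(u)-\nabla h(u)\|\le\delta\le1$ on $\mathcal U$.

**Assumption 2.** There are $W:\mathcal X\times\mathcal U\to[0,\infty)$, $\rho\in(0,1)$ and $K\ge1$ such that, for all $x\in\mathcal X$ and $u,u'\in\mathcal U$,
$$\|O(x,u)-h(u)\|\le W(x,u),\qquad W(F(x,u),u')\le\rho W(x,u)+K\|u'-u\|.\tag{7}$$
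For each $u\in\mathcal U$ there is a steady state $\bar x(u)$ with $W(\bar x(u),u)=0$.

A static plant has $W=0$. Assumption 2 also covers uniformly exponentially stable plants with Lipschitz $F,O,\bar x$. Indeed, write $F_u:=F(\cdot,u)$ and suppose that $\|F_u^j(x)-\bar x(u)\|\le M\rho_0^j\|x-\bar x(u)\|$ with $\rho_0<1$. Choose $\rho\in(\rho_0,1)$ and $N\ge1$ with $M(\rho_0/\rho)^N\le1$. Then a multiple of $\max_{0\le j<N}\rho^{-j}\|F_u^j(x)-\bar x(u)\|$ satisfies (7), and it is comparable to $\|x-\bar x(u)\|$.

Put $H(u)^T:=[\,\mathbb I_p\ \ J(u)^T\,]$, $a:=\nabla\Phi(u,y)H(u)$ and $B:=\nabla g(u,y)H(u)$. For a step-size $\alpha>0$, the controller of [1] is $u^+=u+w$, where $w$ solves
$$\min_{u+w\in\mathcal U}\ aw+\tfrac1{2\alpha}\|w\|_{G(u)}^2\quad\text{subject to}\quad g(u,y)+Bw\le0.\tag{8}$$
This program can be infeasible, so we first work with its softened form
$$w(u,y):=\arg\min_{u+w\in\mathcal U}\ aw+\tfrac1{2\alpha}\|w\|_{G(u)}^2+\sum_{i=1}^l\psi\big(g_i(u,y)+B_iw\big).\tag{9}$$
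By strong convexity, $w(u,y)$ is unique and continuous. We measure the degeneracy of the constraints by the smallest singular value
$$s(u,y):=\min_{\|(\mu,\nu)\|=1}\big\|\big(B^T\mu+A^T\nu,\ \ g(u,y)\circ\mu,\ \ (Au-b)\circ\nu\big)\big\|.\tag{10}$$

With $w_k:=w(u_k,y_k)$, $s_k:=s(u_k,y_k)$ and $\varepsilon\in(0,1]$, we propose the controller
$$u_{k+1}=u_k+t_kw_k,\qquad t_k=\varepsilon\tau_k,\qquad \tau_k:=\min\{1,\ s_k+\|w_k\|\}.\tag{11}$$
Since $t_k\le1$, the input never leaves $\mathcal U$.

Let $r(u)$ and $s^\circ(u)$ be the values of $\|w\|$ and $s$ for $y=h(u)$ and $J=\nabla h$. Both are continuous. The *residual* $r$ vanishes exactly on $\mathcal S$, as one sees by comparing (2) with the optimality conditions of (9). Also, $s^\circ(u)>0$ exactly when LICQ holds at $u$.

We call $u^\star\in\mathcal U$ *asymptotically stable* if $\|u_k-u^\star\|+W(x_k,u_k)$ remains below any prescribed bound and tends to zero whenever it is initially small enough.

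**Theorem 1.** *Under Assumptions 1 and 2, fix any $\alpha,\xi>0$. There are $\varepsilon^\star\in(0,1]$ and $C>0$, depending on $J$ only through its Lipschitz constant, such that the following holds for every $\varepsilon\in(0,\varepsilon^\star]$ and every initial condition of (5), (11) in $\mathcal X\times\mathcal U$.*

*(i) If $\delta=0$, then $\operatorname{dist}(u_k,\mathcal S)\to0$ and $y_k-h(u_k)\to0$.*

*(ii) If $\delta=0$, a point is asymptotically stable if and only if it is a local minimizer of $P$ and an isolated point of $\mathcal S$. Such a point is a strict local minimizer.*

*(iii) If $\delta=0$ and $\Phi,g,h$ are all real-analytic or all semi-algebraic, then $\sum_k\|u_{k+1}-u_k\|<\infty$, and $u_k$ converges to a point of $\mathcal S$. The convergence is R-linear if LICQ and (4) with $\theta=\frac12$ hold at that point.*

*(iv) For any $\delta\in[0,1]$, there is $k_0\le C\big(1+\log(1+W(x_0,u_0))\big)$ such that, for all $N\ge1$,*
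$$\frac1N\sum_{k=k_0}^{k_0+N-1}r(u_k)^3\le C\Big(\frac1{\varepsilon N}+\delta^2\Big).\tag{12}$$
*If LICQ holds on $\mathcal S$, then (12) holds with $r(u_k)^2$ in place of $r(u_k)^3$.*

Without a constraint qualification, (6) need not have KKT points, and $\mathcal S$ may contain infeasible points. To reach KKT points, we use the margin
$$\vartheta(u):=\max_{v\in\mathcal U}\ \min_i\ \big\{-\tilde g_i(u)-\nabla\tilde g_i(u)(v-u)\big\}.$$
The condition $\vartheta(u)>0$ says that the linearized output constraints are strictly feasible within $\mathcal U$.

**Corollary 1.** *Let Assumptions 1 and 2 hold with $\delta=0$, and fix any $\alpha>0$.*

*(a) Suppose that $\vartheta>0$ on $\mathcal U$. Compute $w_k$ from (8), with $w_k=0$ if (8) is infeasible. Then Theorem 1 holds with $\mathcal S$ equal to the KKT set of (6), and with local minimizers of (6) in place of those of $P$.*

*(b) Suppose only that $\vartheta>0$ on the feasible set of (6). For $\xi$ large enough and $\varepsilon\le\varepsilon^\star$, every trajectory of (5), (9), (11) that starts at a feasible steady state converges to the KKT set.*

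*(c) If LICQ holds on $\mathcal S$, the gain $t_k$ in Theorem 1 and in (a) can be replaced by any sufficiently small constant, which then takes the place of $\varepsilon$ in (12).*

*(d) Conclusion (i), for either (9) or the setting of (a), holds with no smallness condition for the adaptive gain*
$$t_k=\varepsilon_k\tau_k,\qquad \varepsilon_{k+1}^{-1}=\varepsilon_k^{-1}+t_k\|w_k\|^2,\qquad\varepsilon_0=1.\tag{13}$$

Assumption 2 of [1] implies LICQ on the feasible set. It also implies $\vartheta>0$ on $\mathcal U$, because a polyhedron that satisfies LICQ at one point has a strictly feasible point. Thus (a) and (c) apply under the hypotheses of [1], for every $\alpha$ and with plant dynamics. Rule (13) is in the spirit of adaptive low-gain integral control [16]. Other adaptive rules for (8) have been studied numerically in [10].

## IV. Proof of Theorem 1

The penalty $P$, which is the Lyapunov function in [1], is poorly suited to a dynamic plant. It decreases quadratically in $w$, whereas an output transient affects it linearly. We therefore use $V$ and weigh the transient by the degeneracy measure $s$.

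Below, $C$ and $c$ are positive constants that may change from line to line. Unless stated otherwise, they are independent of $\delta$, $\varepsilon$, $k$ and the initial condition. Let $D:=\max\{1,\operatorname{diam}\mathcal U\}$. On the compact set $\mathcal K:=\{(u,y)\mid u\in\mathcal U,\ \|y-h(u)\|\le1\}$, the maps $a,B,g,s$ are bounded and Lipschitz.

For $u\in\mathcal U$ and $\|y-h(u)\|\le e\le1$, define
$$\omega:=\|z\|+\|w\|,\qquad \eta:=\frac{e}{s+\sqrt e},\qquad R:=e\eta=(s+\sqrt e)\,\eta^2,$$
with $\eta=0$ if $e=0$. Since $s$ is bounded,
$$ce\le\eta\le\sqrt e.\tag{14}$$

**Lemma 3.** *There are $\lambda\in(0,1/L)$ and $\kappa>0$ such that*
$$-\tfrac1\lambda z^Tw\le-\kappa\omega^2+C(\eta^2+\delta^2),\tag{15}$$
$$r(u)\le C\omega,\qquad \omega\le C(\|w\|+\eta+\delta).\tag{16}$$

*Proof.* Write $g=g(u,y)$ and $G=G(u)$. The optimality conditions for $w$ and $\hat u$ are
$$a^T+\tfrac1\alpha Gw+B^T\mu+A^T\nu=0,\qquad \nabla\tilde\Phi(\hat u)^T+\tfrac1\lambda z+\nabla\tilde g(\hat u)^T\hat\mu+A^T\hat\nu=0.$$
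Here $\mu_i\in\partial\psi(g_i+B_iw)$ and $\hat\mu_i\in\partial\psi(\tilde g_i(\hat u))$. The multipliers $\nu,\hat\nu\ge0$ are complementary at $u+w$ and $\hat u$, respectively.

Put $\Delta\mu:=\hat\mu-\mu$ and $\Delta\nu:=\hat\nu-\nu$, and note that $\|\Delta\mu\|\le\xi\sqrt l$. Subtracting the two conditions gives
$$B^T\Delta\mu+A^T\Delta\nu=-\tfrac1\lambda z+\tfrac1\alpha Gw+\zeta,\tag{17}$$
where $\zeta:=(a-\nabla\tilde\Phi(\hat u))^T+(B-\nabla\tilde g(\hat u))^T\hat\mu$. Put also $\zeta':=\tilde g(\hat u)-g-Bz$. With constants independent of $\lambda$, Assumption 1 gives
$$\|\zeta\|\le C(\|z\|+e+\delta),\qquad \|\zeta'\|\le C\|z\|(\|z\|+e+\delta)+Ce.$$

Monotonicity of $\partial\psi$ and complementarity yield
$$\Delta\mu^T\big(B(z-w)+\zeta'\big)\ge0,\qquad \Delta\nu^TA(z-w)\ge0.$$
Adding these inequalities and inserting (17), we obtain
$$-\tfrac1\lambda z^Tw\le-\tfrac1\lambda\|z\|^2-\tfrac1\alpha\|w\|_G^2+C_1\big(\|z\|^2+\|z\|\|w\|+(e+\delta)\omega+e\|\Delta\mu\|\big),$$
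where $C_1$ is independent of $\lambda$.

Choose $\kappa>0$ with $G(u)\succeq8\alpha\kappa\mathbb I_p$ on $\mathcal U$. Then fix $\lambda<1/L$ with $1/\lambda\ge4\kappa+C_1+C_1^2/(16\kappa)$. Since $C_1\|z\|\|w\|\le4\kappa\|w\|^2+C_1^2\|z\|^2/(16\kappa)$, it follows that
$$-\tfrac1\lambda z^Tw\le-2\kappa\omega^2+C_1\big((e+\delta)\omega+e\|\Delta\mu\|\big).\tag{18}$$

Next, we claim that
$$s\|\Delta\mu\|\le C(\omega+e+\delta).\tag{19}$$
If $\Delta\mu_i\ne0$, then zero lies in the closed interval between $g_i+B_iw$ and $\tilde g_i(\hat u)$, so $|g_i|\le C(\omega+e)$. If $\Delta\nu_j\neq0$, then input constraint $j$ is active at $u+w$ or at $\hat u$, so $|A_ju-b_j|\le C\omega$. Together with (10) and (17), this shows that $m:=\|(\Delta\mu,\Delta\nu)\|$ satisfies
$$sm\le C(\omega+e+\delta)(1+m).$$
For $m\le1$, this gives (19). For $m>1$, it gives $s\le2C(\omega+e+\delta)$, and (19) follows because $\Delta\mu$ is bounded.

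If $s\le\sqrt e$, then $e\le4\eta^2$, and hence $e\|\Delta\mu\|\le C\eta^2$. Otherwise $e\le2s\eta$, and (14), (19) give $e\|\Delta\mu\|\le C\eta(\omega+\eta+\delta)$. In both cases, (18), (14) and Young's inequality yield (15).

Finally, (15) implies $\kappa\omega^2\le\omega\|w\|/\lambda+C(\eta^2+\delta^2)$, which gives the second bound in (16). Neither $z$ nor $\lambda,\kappa$ depend on $y$ or $J$. We may therefore apply (15) with $y=h(u)$, $J=\nabla h$ and $e=\delta=0$. This gives $\kappa r(u)^2\le\|z\|r(u)/\lambda$, and hence the first bound. ∎

### Lyapunov function

Along a trajectory, define
$$e_0:=W(x_0,u_0),\qquad e_{k+1}:=\rho e_k+K\|u_{k+1}-u_k\|.$$
By (7), we have $\|y_k-h(u_k)\|\le W(x_k,u_k)\le e_k$. We evaluate $\omega_k,\eta_k,R_k$ at $(u_k,y_k,e_k)$ and put $\rho':=(1+\rho)/2$. The next two lemmas allow more general gains than (11).

**Lemma 4.** *For every sufficiently small $e^\star\in(0,1]$, the following holds. If $e_k,e_{k+1}\le e^\star$ and $0\le t_k\le\varepsilon\tau_k$ with $\varepsilon\le1$, then*
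$$R_{k+1}\le\rho'R_k+C\sqrt\varepsilon\,t_k\|w_k\|^2.$$

*Proof.* The maps $s$ and $h$ are Lipschitz, so
$$|s_{k+1}-s_k|\le C(\|u_{k+1}-u_k\|+e_k+e_{k+1})\le Ce_{k+1}\le C\sqrt{e^\star}\sqrt{e_{k+1}}.$$
For small $e^\star$, this implies $s_{k+1}+\sqrt{e_{k+1}}\ge(\rho/\rho')(s_k+\sqrt{e_{k+1}})$.

Let $\varphi(e):=e^2/(s_k+\sqrt e)$, with $\varphi(0)=0$. This function is convex, because
$$\varphi'(e)=\Big(\frac{\sqrt e}{s_k+\sqrt e}\Big)^2\Big(2s_k+\tfrac32\sqrt e\Big)$$
is increasing. Moreover, $\varphi(Me)\le M^2\varphi(e)$ for $M\ge1$. Hence
$$R_{k+1}\le\frac{\rho'}{\rho}\varphi\big(\rho e_k+Kt_k\|w_k\|\big)\le\rho'R_k+\frac{\rho'K^2}{\rho(1-\rho)}\,\varphi(t_k\|w_k\|).$$

The last term vanishes if $w_k=0$. If $s_k\ge\|w_k\|>0$, then $t_k\le2\varepsilon s_k$, and
$$\varphi(t_k\|w_k\|)\le t_k^2\|w_k\|^2/s_k\le2\varepsilon t_k\|w_k\|^2.$$
If $s_k<\|w_k\|$, then $t_k\le2\varepsilon\|w_k\|$, and
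$$\varphi(t_k\|w_k\|)\le(t_k\|w_k\|)^{3/2}\le\sqrt{2\varepsilon}\,t_k\|w_k\|^2.\qquad∎$$

**Lemma 5.** *Fix $e^\star$ as in Lemma 4. There are $\beta>0$ and $\varepsilon^\star\in(0,1]$ with the following property. Let $0<\varepsilon\le\varepsilon^\star$. Suppose that $0\le t_k\le\varepsilon$ for all $k$, and that $t_k\le\varepsilon\tau_k$ whenever $e_k\le e^\star$. Then $e_k\le\rho^ke_0+e^\star/2$. Moreover, if $e_k\le e^\star$, then $e_{k+1}\le e^\star$, and $\mathcal V_k:=V(u_k)+\beta\varepsilon R_k$ satisfies*
$$\mathcal V_{k+1}-\mathcal V_k\le-\tfrac\kappa2t_k\omega_k^2-\varepsilon R_k+C\varepsilon\delta^2.\tag{20}$$

*Proof.* We require $KD\varepsilon^\star\le(1-\rho)e^\star/2$. Then $e_{k+1}\le\rho e_k+(1-\rho)e^\star/2$, which proves both claims about $e_k$.

Let $e_k\le e^\star$. Lemmas 1 and 3 give
$$V(u_{k+1})-V(u_k)\le-\Big(\kappa-\frac{\varepsilon}{2\lambda}\Big)t_k\omega_k^2+C_2t_k(\eta_k^2+\delta^2).$$
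If $C_2\eta_k^2>\frac\kappa4\omega_k^2$, then $\|w_k\|\le C\eta_k\le C\sqrt{e_k}$. In that case $t_k\le C\varepsilon(s_k+\sqrt{e_k})$, and so $t_k\eta_k^2\le C\varepsilon R_k$. Thus, in every case,
$$C_2t_k\eta_k^2\le\tfrac\kappa4t_k\omega_k^2+C_3\varepsilon R_k.$$

Set $\beta:=(C_3+1)/(1-\rho')$. Lemma 4 gives
$$\beta\varepsilon(R_{k+1}-R_k)\le-(C_3+1)\varepsilon R_k+C\beta\varepsilon^{3/2}t_k\omega_k^2.$$
Adding these estimates proves (20) once $\varepsilon/(2\lambda)+C\beta\varepsilon^{3/2}\le\kappa/4$. ∎

### Convergence to stationary points and rates

Let $k_0$ be the first index with $\rho^{k_0}e_0\le e^\star/2$. It obeys the bound in (iv), and (20) holds for all $k\ge k_0$.

Put $v_k:=\|w_k\|+\eta_k$. Since $s_k$ and $w_k$ are bounded, $\tau_k\ge c(s_k+\|w_k\|)$. By (14), $R_k\ge(s_k+\eta_k)\eta_k^2$. Therefore
$$\tau_k\omega_k^2+R_k\ge c(s_k+v_k)v_k^2.$$
The function $V$ is bounded on $\mathcal U$, and $0\le R_k\le1$. Summing (20) thus gives
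$$\sum_{k=k_0}^{k_0+N-1}(s_k+v_k)v_k^2\le C\Big(\frac1\varepsilon+N\delta^2\Big).\tag{21}$$
By (16), $r(u_k)\le C(v_k+\delta)$, and (12) follows.

If LICQ holds on $\mathcal S$, the continuous function $s^\circ+r$ is positive on the compact set $\mathcal U$. Since $|s_k-s^\circ(u_k)|\le C(e_k+\delta)$, the bounds (14) and (16) imply
$$s_k+v_k+\delta\ge c\qquad\text{whenever }e_k\le1.\tag{22}$$
Using $\delta v_k^2\le v_k^3+\delta^3$, we obtain $r(u_k)^2\le C\big((s_k+v_k)v_k^2+\delta^2\big)$. With (21), this completes (iv).

If $\delta=0$, then (21) gives $v_k\to0$. Hence $r(u_k)\to0$ and, by (14), $e_k\to0$. Since $r$ is continuous with zero set $\mathcal S$, this proves (i).

### Asymptotically stable equilibria

Let $\delta=0$. First observe that a local minimizer of $P$ that is isolated in $\mathcal S$ is strict. Indeed, nearby points with the same value are local minimizers and so belong to $\mathcal S$.

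Suppose that $u^\star$ is asymptotically stable. Then $u^\star\in\mathcal S$ by (i). Start at $(\bar x(u_0),u_0)$ with $u_0$ near $u^\star$, so that $e_0=0$. By Lemma 1 and (20),
$$P(u_0)\ge V(u_0)=\mathcal V_0\ge\lim_kV(u_k)=V(u^\star)=P(u^\star).$$
Thus $u^\star$ is a local minimizer. If $u_0\in\mathcal S$, then $w_k=0$ and $e_k=0$ for all $k$, which forces $u_0=u^\star$. Hence $u^\star$ is isolated in $\mathcal S$.

Conversely, let $u^\star$ be a local minimizer of $P$ that is isolated in $\mathcal S$. For $u\ne u^\star$ near $u^\star$, the point $\hat u$ is also near $u^\star$, so
$$V(u)=P(\hat u)+\tfrac1{2\lambda}\|z\|^2>P(u^\star)=V(u^\star).$$
Let $\mathcal B:=\{u\in\mathcal U\mid\|u-u^\star\|\le d_1\}$, with $d_1$ so small that this inequality holds on $\mathcal B\setminus\{u^\star\}$ and $\mathcal B\cap\mathcal S=\{u^\star\}$.

The map $w$ is continuous and vanishes at $(u^\star,h(u^\star))$. Hence there is $d_2\in(0,d_1]$ such that $\max\{\|u_k-u^\star\|,e_k\}\le d_2$ implies $u_{k+1}\in\mathcal B$. By (14), $ce_k^2\le R_k\le e_k^{3/2}$. So there is $d_3>0$ such that the three conditions
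$$u_k\in\mathcal B,\qquad e_k\le e^\star,\qquad\mathcal V_k\le V(u^\star)+d_3$$
imply $\max\{\|u_k-u^\star\|,e_k\}\le d_2$.

By Lemma 5, these conditions pass from $k$ to $k+1$. They hold at $k=0$ if $\|u_0-u^\star\|+e_0$ is small. Since $d_1$ can be arbitrarily small, $u^\star$ is stable. It is attractive because $e_k\to0$ and all limit points of $u_k$ lie in $\mathcal B\cap\mathcal S$. This proves (ii).

### Convergence to a single point

We adapt the finite-length argument of [19]. Here constants may depend on $\varepsilon$ and on the trajectory. Under the hypotheses of (iii), $P$ is subanalytic.

Let $u^\star\in\mathcal S$ be a limit point of $u_k$. For $k\ge k_0$, the sequence $\Omega_k:=\mathcal V_k-P(u^\star)$ decreases to zero, and
$$\Omega_k=P(\hat u_k)-P(u^\star)+\tfrac1{2\lambda}\|z_k\|^2+\beta\varepsilon R_k.$$
If $u_k$ lies in a small ball around $u^\star$, then (4) applies at $\hat u_k$ with $\zeta=-z_k/\lambda$. Since $\theta\ge\frac12$ and $\omega_k,R_k$ are bounded, we get
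$$\Omega_k^\theta\le C(\omega_k+\sqrt{R_k}).$$
On the other hand, (20) and $t_k\le1$ give
$$\Omega_k-\Omega_{k+1}\ge c(t_k\omega_k^2+R_k)\ge c\,t_k\omega_k(\omega_k+\sqrt{R_k}).$$
By concavity of $\Omega\mapsto\Omega^{1-\theta}$, it follows that
$$\|u_{k+1}-u_k\|\le t_k\omega_k\le C\big(\Omega_k^{1-\theta}-\Omega_{k+1}^{1-\theta}\big).\tag{23}$$
This also holds if $\Omega_k=0$, since then $t_k\omega_k=0$.

Choose $k_1\ge k_0$ such that $\|u_{k_1}-u^\star\|+C\Omega_{k_1}^{1-\theta}$ is smaller than the radius of the ball. By induction and (23), all later iterates remain in the ball and the trajectory has finite length. Thus $u_k\to u^\star$.

If LICQ holds at $u^\star$, then $s_k\to s^\circ(u^\star)>0$, so eventually $t_k\ge c$. If also $\theta=\frac12$, then
$$\Omega_k\le C(\omega_k^2+R_k)\le C(\Omega_k-\Omega_{k+1}).$$
Hence $\Omega_k$ decays geometrically, and (23) gives $\|u_k-u^\star\|\le C\sqrt{\Omega_k}$. This proves (iii) and completes the proof of Theorem 1. ∎

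## V. Examples

*Need for a gain:* The undamped controller can fail even for a static plant.

**Proposition 1.** *There is a problem satisfying all hypotheses of [1, Thm. 3] for which $u^+=u+w$, with $w$ from (8), has an infeasible orbit of period two for every $\alpha\in(0,2]$.*

*Proof.* Take $\mathcal U=[-11,11]$, the output constraint $|y|\le1$, $G=1$, $\Phi=u^2/2$, and
$$h(u)=u+\frac{4u}{1+u^2}.$$
The input $u=0$ is feasible. Moreover, $h'\ge\frac12$ and $|uh'-h|=8|u|^3/(1+u^2)^2\le4$.

The linearized output constraints confine $u+w$ to the interval with endpoints $(uh'-h\pm1)/h'$. This interval has positive length and lies in $[-10,10]$. Hence every linearized feasible set is non-empty and satisfies LICQ.

At $u=1$, the interval is $[-3,-1]$, and the projection of $1-\alpha$ onto it is $-1$. By symmetry, $-1$ is mapped to $1$. Both points are infeasible, since $h(\pm1)=\pm3$. ∎

The gap in [1] is that its step-size threshold involves a bound on the multipliers, and these depend on $\alpha$. In this example, the multiplier at $u=1$ is $2/\alpha-1$. Reducing $\alpha$ does not shorten the part of the step that restores feasibility, whereas reducing $t_k$ does.

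*Need for a vanishing gain:* Corollary 1(c) permits constant gains under LICQ. To see what happens otherwise, take $\mathcal U=[-1,1]\times[0,1]$, $G=\mathbb I_2$, $g(u,y)=y$, and
$$\Phi=\tfrac12u_1^2+2u_2,\qquad x^+=u_1,\qquad y=-u_1^2-u_2+x-u_1.\tag{24}$$
Subscripts on $u$ and $w$ denote components in this example. Assumption 2 holds with $W=|x-u_1|$ and $h(u)=-u_1^2-u_2$. The choice $v=(u_1,1)$ shows that $\vartheta\ge1$ on $\mathcal U$. The output constraint is inactive except at the origin, which is the only stationary point. LICQ fails there.

**Theorem 2.** *Let $\delta=0$ and let $\gamma:(0,\infty)\to(0,1]$ be continuous. Use the gain $t_k=\varepsilon\gamma(\|w_k\|)$, with $t_k=0$ if $w_k=0$.*

*(a) If $\gamma(v)=O(v)$ as $v\to0$, then, under Assumptions 1 and 2, Theorem 1(i) holds for all small $\varepsilon$.*

*(b) Otherwise, (24) has a closed-loop orbit of period two for every $\alpha>0$ and every $\varepsilon\in(0,1]$ with $8\alpha(1+\alpha)\varepsilon<1$. This holds for (8), and for (9) with $\xi\ge2$. For $\gamma\equiv1$, the orbit is locally exponentially stable.*

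*Proof.* (a) We have $\gamma(v)\le C\min\{1,v\}$, so $t_k\le\varepsilon^\star\tau_k$ for small $\varepsilon$. Lemma 5, applied with $\varepsilon^\star$, shows that $\gamma(\|w_k\|)\|w_k\|^2$ and $R_k$ are summable. Hence $w_k\to0$ and $e_k\to0$, and (16) gives $r(u_k)\to0$.

(b) For $0<q\le q_0:=1/(2+2\alpha)$, put $t:=\varepsilon\gamma(\alpha q)$ and $q':=(1-\alpha t)q$. Then $\alpha t<q_0/4\le1/8$ and $\alpha^2t<1/8$. We choose $q$ such that
$$q-q'=q'^2+2\alpha qq',\quad\text{or equivalently}\quad\alpha t=q(1-\alpha t)(1+2\alpha-\alpha t).\tag{25}$$
In the second form, the left side is smaller than the right side at $q=q_0$. It is larger for some small $q$, because $\limsup_{v\to0}\gamma(v)/v=\infty$. A solution therefore exists by continuity.

At the state $(x,u_1,u_2)=(q',q,0)$, the step is $w=(-\alpha q,0)$. Indeed, the constraint $u_2+w_2\ge0$ has multiplier $2$, and by (25) the linearized output equals
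$$-q^2-q'^2+2\alpha^2tq^2<0.$$
The next state is $(q,q',0)$.

At that state, $y=2\alpha qq'$ and $B=(-2q',-1)$. The step is $w=(\alpha q,0)$, for which $y+Bw=0$. The optimality conditions hold with output multiplier $\mu=(q+q')/(2q')\in(0,2)$ and input multiplier $2-\mu$. The next state is $(q',q,0)$, which closes the orbit. At both states the remaining input constraints are inactive, since $(1+\alpha)q\le\frac12$.

Finally, let $\gamma\equiv1$. At both states, the active constraints are independent and their multipliers are positive, with $\mu<\xi$ in the case of (9). The active sets therefore persist nearby. Solving for the two steps gives the return map
$$x\mapsto(1-\alpha\varepsilon)u_1,\qquad u_1\mapsto(1-\alpha\varepsilon)\big(1-\tfrac\varepsilon2\big)u_1+\frac{\alpha\varepsilon^2}{2(1-\alpha\varepsilon)},\qquad u_2\mapsto(1-\varepsilon)^2u_2.$$
All its eigenvalues lie in $[0,1)$. ∎

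Thus timescale separation by a constant gain is insufficient for degenerate output constraints. Among continuous gains that depend only on $\|w\|$, decay of order $\|w\|$ is necessary and sufficient for convergence on the whole problem class.

## VI. Conclusions

A scalar, measurement-dependent gain makes feedback optimization with linearized output constraints globally convergent for exponentially stable plants and exact sensitivities. Convergence to stationary points of the penalty function needs no constraint qualification. Strict feasibility of the linearized constraints gives convergence to KKT points.

Three questions remain. Without LICQ, (12) with $\delta=0$ gives a best residual of order $N^{-1/3}$, compared with $N^{-1/2}$ for static problems [12], and we do not know whether this loss is necessary. With sensitivity errors, we bound the residual only on average. Finally, the output constraints are not enforced during transients.

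## Appendix

We prove Corollary 1.

*(a)* By continuity, $\vartheta\ge\vartheta_0>0$ on $\mathcal U$. Hence, for $\|y-h(u)\|$ below some threshold independent of $\xi$, there is $w^\circ\in\mathcal U-u$ with $g_i+B_iw^\circ\le-\vartheta_0/2$ for all $i$. Then (8) is feasible and has a multiplier $\mu$ for the output constraints.

Let $M$ bound the absolute value of the objective of (8) for $(u,y)\in\mathcal K$ and $\|w\|\le D$. Evaluating the Lagrangian at $w^\circ$ gives
$$\|\mu\|_1\le4M/\vartheta_0.\tag{26}$$
For $\xi>4M/\vartheta_0$, the solution of (8) therefore satisfies the optimality conditions of (9).

Choose $e^\star$ below this threshold. The two controllers then agree whenever $e_k\le e^\star$. At other times, the proof of Theorem 1 uses only $\|u_{k+1}-u_k\|\le\varepsilon D$. For $y=h(u)$, the solution of (8) is zero exactly when $u$ is a KKT point, so $\mathcal S$ is the KKT set.

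It remains to compare local minimizers. A local minimizer of $P$ lies in $\mathcal S$ and is thus feasible. Since $P=\tilde\Phi$ on the feasible set, it is a local minimizer of (6).

Conversely, let $u^\star$ be a local minimizer of (6). At nearby feasible points, $P\ge P(u^\star)$. Let $u\in\mathcal U$ be a nearby point with $m:=\max_i\tilde g_i(u)>0$, and let $v$ attain $\vartheta(u)$. The point $u':=u+(2m/\vartheta_0)(v-u)$ lies in $\mathcal U$ near $u^\star$, and
$$\tilde g_i(u')\le m-2m+Cm^2\le0.$$
With $L_\Phi$ a Lipschitz constant of $\tilde\Phi$ on $\mathcal U$, we get
$$P(u)\ge\tilde\Phi(u')+(\xi-2DL_\Phi/\vartheta_0)\,m\ge P(u^\star)$$
for $\xi\ge2DL_\Phi/\vartheta_0$. Since (8) does not involve $\xi$, we may choose $\xi$ this large.

*(b)* Here $e_0=0$. By (20), every limit point $u^\star\in\mathcal S$ satisfies $P(u^\star)=V(u^\star)\le V(u_0)\le\tilde\Phi(u_0)$. Its constraint violation is therefore at most $(\max_{\mathcal U}\tilde\Phi-\min_{\mathcal U}\tilde\Phi)/\xi$. By compactness, $\vartheta\ge\vartheta_0>0$ at all inputs with sufficiently small violation. For large $\xi$, (26) thus shows that (8) and (9) agree at $(u^\star,h(u^\star))$. Their solution is zero, so $u^\star$ is a KKT point.

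*(c)* By (14) and (22), after reducing $e^\star$ we have $\tau_k\ge c_0>0$ whenever $e_k\le e^\star$. At those times, the constant gain $t=c_0\varepsilon$ satisfies $c_0\varepsilon\tau_k\le t\le\varepsilon\tau_k$. Lemma 5 applies. The rest of the proof uses only these two bounds, with constants changed by the factor $c_0$.

*(d)* Suppose that $\sum_kt_k\|w_k\|^2=\infty$. Then $\varepsilon_k\to0$, so $t_k\le\varepsilon^\star\tau_k$ from some time on. Lemma 5, applied from that time with $\varepsilon=\varepsilon^\star$, shows that the sum is finite. This is a contradiction.

The sum is therefore finite, and $\varepsilon_k$ has a positive limit. Since $\tau_k\ge\min\{1,\|w_k\|\}$, it follows that $w_k\to0$, and hence $e_k\to0$. For large $k$, (14) and (16) give $r(u_k)\le C(\|w_k\|+\sqrt{e_k})\to0$. ∎

## References

[1] V. Häberle, A. Hauswirth, L. Ortmann, S. Bolognani, and F. Dörfler, "Non-convex feedback optimization with input and output constraints," *IEEE Control Syst. Lett.*, vol. 5, no. 1, 2021. Statements and numbering refer to arXiv:2004.06407.

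[2] A. Hauswirth, Z. He, S. Bolognani, G. Hug, and F. Dörfler, "Optimization algorithms as robust feedback controllers," *Annu. Rev. Control*, vol. 57, 2024.

[3] A. Hauswirth, S. Bolognani, G. Hug, and F. Dörfler, "Timescale separation in autonomous optimization," *IEEE Trans. Autom. Control*, vol. 66, no. 2, 2021.

[4] Y. Chen, L. Cothren, J. Cortés, and E. Dall'Anese, "Online regulation of dynamical systems to solutions of constrained optimization problems," arXiv:2311.18020.

[5] A. Allibhoy and J. Cortés, "Control barrier function-based design of gradient flows for constrained nonlinear programming," *IEEE Trans. Autom. Control*, vol. 69, no. 6, 2024.

[6] G. Delimpaltadakis, P. Mestres, J. Cortés, and W. P. M. H. Heemels, "Safe feedback optimization through control barrier functions," arXiv:2602.09928.

[7] G. Belgioioso et al., "Online feedback equilibrium seeking," arXiv:2210.12088.

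[8] R. Zhang, A. Raghunathan, J. Shamma, and N. Li, "Constrained optimization from a control perspective via feedback linearization," in *Proc. NeurIPS*, 2025.

[9] M. Pasquini, K. Colin, V. Chotteau, and H. Hjalmarsson, "Robustness of a feedback optimization scheme with application to bioprocess manufacturing," arXiv:2103.16567.

[10] M. Zagorowska, L. Ortmann, G. Belgioioso, and L. Imsland, "Adaptive tuning of online feedback optimization for process control applications," arXiv:2604.12863.

[11] R. Fletcher, *Practical Methods of Optimization*, 2nd ed. Wiley, 1987.

[12] D. Drusvyatskiy and C. Paquette, "Efficiency of minimizing compositions of convex functions and smooth maps," *Math. Program.*, vol. 178, 2019.

[13] J. Bolte and E. Pauwels, "Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs," *Math. Oper. Res.*, vol. 41, no. 2, 2016.

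[14] D. Davis and D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions," *SIAM J. Optim.*, vol. 29, no. 1, 2019.

[15] T. Glad and E. Polak, "A multiplier method with automatic limitation of penalty growth," *Math. Program.*, vol. 17, 1979.

[16] H. Logemann and S. Townley, "Low-gain control of uncertain regular linear systems," *SIAM J. Control Optim.*, vol. 35, no. 1, 1997.

[17] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Springer, 1998.

[18] J. Bolte, A. Daniilidis, and A. Lewis, "The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems," *SIAM J. Optim.*, vol. 17, no. 4, 2007.

[19] H. Attouch and J. Bolte, "On the convergence of the proximal algorithm for nonsmooth functions involving analytic features," *Math. Program.*, vol. 116, 2009.
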